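# Convergence time of Hartigan's k-means method with a fixed number of clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hartigan's method minimizes the $k$-means cost by reassigning one point at a time. Telgarsky and Vattani conjectured that it has polynomial smoothed complexity, and the known upper bound is polynomial when the number of clusters and the dimension are both fixed. Here, we show that the conjecture fails for every fixed number of clusters $k\ge5$. With high probability, $n$ independent standard Gaussian points in dimension $\lfloor n^{1/25}\rfloor$ admit an initial clustering and an improving sequence of length $n^{\Omega(\ln n/\ln\ln n)}$. The data are pure noise, so the lower bound holds at every perturbation strength. The proof stores a counter with many digits in three clusters and uses two further clusters to perform its carries.

## 1 Introduction

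The $k$-means objective is a standard tool of unsupervised learning, and it is usually minimized by local search. Lloyd's method [9] alternates between assigning all points to their nearest centers and recomputing the centers. Hartigan's method [5, 6] moves a single point whenever this lowers the cost, taking into account the displacement of the two centers involved.

The second approach has provable advantages. Its local minima are also local minima of Lloyd's method, but not conversely [14], and it avoids a failure of Lloyd's method on high-dimensional noisy data [8].

Its running time is less well understood. Both methods need exponential time on contrived inputs [11, 16]. For Lloyd's method, a small Gaussian perturbation makes the expected time polynomial from every starting point [2]. Telgarsky and Vattani [14] conjectured the same for Hartigan's method. As a first step, Manthey and van Rhijn [11] proved the bound
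$$k^{12kd}\cdot\mathrm{poly}(n,k,d,1/\sigma) \tag{1}$$
for $n$ points in dimension $d$ and noise of standard deviation $\sigma$. This does not cover the common case of few clusters in high dimension.

Here, we show that no polynomial bound holds in that case. Five clusters suffice, and the input is a sample from one spherical Gaussian. We also quantify how the lower bound grows with the number of clusters.

## 2 Clustering by single reassignments

Let $\mathcal X\subset\mathbb R^d$ consist of $n$ points. A clustering is a partition into nonempty sets $C_1,\dots,C_k$. Writing $S_c=\sum_{x\in C_c}x$, its cost is
$$\Phi=\sum_{c=1}^k\sum_{x\in C_c}\Big\|x-\frac{S_c}{|C_c|}\Big\|^2 .$$

### 2.1 The Hartigan algorithm

We use the formulation of [11]. Each iteration has three parts.

**I. Selection.** Choose a point and a cluster other than its own.

**II. Cost comparison.** Compute the change in $\Phi$ caused by moving the point to that cluster.

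**III. Descent.** Perform the move if $\Phi$ strictly decreases.

The algorithm stops when no move decreases $\Phi$.

### 2.2 The smoothed model

**Definition 1.** An *improving sequence* is a sequence of single-point moves, each of which strictly decreases $\Phi$. Let $L_k(\mathcal X)$ be the maximum length of an improving sequence, over all initial clusterings. The *smoothed complexity* is the supremum of $\mathbb E\,L_k(\mathcal X)$ over all choices of $n$ points in $[0,1]^d$, where $\mathcal X$ is obtained by adding independent $N(0,\sigma^2I_d)$ noise to each point.

This is the quantity bounded in Eq. (1).

## 3 Smoothed analysis of local search methods

Smoothed analysis was introduced by Spielman and Teng [13]. For single flips on complete graphs with independently perturbed edge weights, polynomial bounds were obtained for Max-Cut [1] and Max-3-Cut [3]. Etscheid and Röglin [4] treated squared Euclidean weights, with an exponential dependence on the dimension. The proof of Eq. (1) builds on their technique.

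The closest lower bound is that of Manthey and van Rhijn [11]. They construct an exponentially long improving sequence on the line, from gadgets that restart one another as in Vattani's example [16]. Their instance is unperturbed and has $\Theta(n)$ clusters. Finding a Hartigan local minimum is also PLS-hard in the worst case [10]. For perturbed inputs, Michel and Scott [12] proved that local search for Max-Cut with up to three simultaneous flips can have superpolynomially long improving sequences.

Our main probabilistic tool is the second moment method for random partitioning, due to Karmarkar, Karp, Lueker and Odlyzko [7]. Turner, Meka and Rigollet [15] developed it for Gaussian vectors of growing dimension. We prove the variant that we need.

## 4 Analysis of the algorithm

Expanding the squares gives
$$\Phi=\sum_{x\in\mathcal X}\|x\|^2-\Psi,\qquad \Psi=\sum_{c=1}^k\frac{\|S_c\|^2}{|C_c|}. \tag{2}$$
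A move is therefore improving exactly when it increases $\Psi$.

### 4.1 The main construction

We outline the construction here and give the proof in the Appendix. Points play three roles.

*Counter points* encode the digits of a counter by their placement in three storage clusters. Each increment of the counter slightly increases $\Psi$. The value of a slow digit has almost no effect on the gain from moving a point of a faster digit. This requires each digit to have only polylogarithmically more points than the previous one. A digit with $m$ points takes $\Omega(m)$ values, so the number of counter states is superpolynomial.

*Helper points* turn an increment into single improving moves. Counter points travel through a fourth cluster $H$. Meanwhile, helpers enter $H$ from a fifth cluster $K$, and they return when the increment is complete. Because the slow digits have almost no effect, the same helpers can be reused many times.

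*Ballast points* never move. Their initial assignment sets the cluster sums to high precision.

### 4.2 Main result

**Theorem 4.1.** *There is an absolute constant $c_0>0$ with the following property. Let $5\le k\le d^{1/200}$ and $d^{25}\le n\le d^{\ln d}$. Let $\mathcal X$ consist of $n$ independent $N(0,I_d)$ points. Then*
$$L_k(\mathcal X)\ \ge\ \exp\Big(\frac{c_0\,k\ln^2 d}{\ln(k\ln d)}\Big)$$
*with probability $1-o(1)$ as $d\to\infty$, uniformly in $k$ and $n$.*

**Corollary 4.2.** *Let $d=\lfloor n^{1/25}\rfloor$ and let $\sigma>0$ be arbitrary. For every fixed $k\ge5$, the smoothed complexity of Hartigan's method is at least $n^{\Omega(\ln n/\ln\ln n)}$. For $k=\lfloor d^{1/200}\rfloor$, it is at least $n^{\Omega(k)}=\exp(n^{\Omega(1)})$.*

*Proof.* Place all unperturbed points at the origin. Scaling the data does not change $L_k$, so Theorem 4.1 applies. ∎

In particular, there is no bound of the form $(nd/\sigma)^{f(k)}$, for any function $f$.

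## 5 Discussion

The use of three storage clusters is explained by the identity
$$\sum_c|C_c|\,\Big\|x-\frac{S_c}{|C_c|}\Big\|^2=n\|x\|^2-2\Big\langle x,\sum_c S_c\Big\rangle+\Psi .$$
At fixed cluster sizes, $\Psi$ cannot change while all distances from $x$ to the centers stay the same. In our construction each counter point visits only two of the three storage clusters. The progress of the slow digits appears in its distance to the third. Our argument does not cover $k\le4$, and for fixed $k\ge5$ a gap to Eq. (1) remains.

The initial clustering and the moves are chosen after seeing the data, as Definition 1 permits. The theorem does not address a prescribed scanning rule or a random initialization. The gains along our sequence are small, so an inverse-polynomial stopping tolerance would cut it short. They are nevertheless at least $\exp(-O(k\ln^2d))$. For fixed $k$, the sequence therefore survives rounding the data to polylogarithmically many bits. We have not optimized the exponents relating $k$, $d$ and $n$.

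## 6 Conclusion

Gaussian noise does not eliminate long improving sequences for Hartigan's method, even with five clusters and data that consist of noise alone. On the same data, Lloyd's method stops in expected polynomial time from every start [2]. A polynomial guarantee for reaching an exact Hartigan local minimum with $k\ge5$ must therefore use the initialization or the selection rule.

## Appendix: Proof of Theorem 4.1

Throughout, $d$ is sufficiently large and all implicit constants are absolute.

### A.1 Gaussian tools

The singular values of an $N\times m$ standard Gaussian matrix, $m\le N$, lie within $\sqrt m+t$ of $\sqrt N$ with probability at least $1-2\exp(-t^2/2)$ [17, Corollary 5.35]. We use the following consequence.

**(G)** Take at most $d/10$ independent standard Gaussian vectors $x_i$ in a space of dimension between $0.9d$ and $d$. With probability $1-\exp(-\Omega(d))$, all have norm at most $2\sqrt d$, and for every real vector $\beta$ their span contains a unique $v$ with $\langle v,x_i\rangle=\beta_i$ for all $i$. It satisfies $\|v\|\le2\|\beta\|/\sqrt d$.

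**Lemma A.1.** *There is an absolute constant $C$ with the following property. Let $m\ge1$, $0<\varepsilon\le1$, $r\ge Cm\ln(2rm/\varepsilon)$ and $\tau\in\mathbb R^m$. Let $G_1,\dots,G_r$ be independent $N(0,I_m)$ vectors. Except with probability at most $C(m+\|\tau\|^4/r^2)/r$, some $\xi\in\{\pm1\}^r$ satisfies $\|\sum_i\xi_iG_i-\tau\|\le\varepsilon$.*

*Proof.* Put $A=2+2\|\tau\|^2/r$ and $B=m+A^2\le9(m+\|\tau\|^4/r^2)$. We may assume $B\le9r/C$, since otherwise the claimed bound exceeds one.

Let $Q$ be the cube with center $\tau/\sqrt r$ and side $\varepsilon/\sqrt{rm}$. Every $y\in Q$ has $\|y\|^2\le A$. For large $C$, the standard Gaussian measure of $Q$ is therefore
$$p_0\ge\big(\varepsilon/\sqrt{2\pi rm}\big)^m\exp(-A/2)\ge\exp(-r/16).$$
Let $Z$ count the sign vectors for which $W(\xi)=r^{-1/2}\sum_i\xi_iG_i$ lies in $Q$. It suffices to bound $\Pr(Z=0)$.

The ratio $\mathbb EZ^2/(\mathbb EZ)^2$ is the average of $\Pr(W(\xi)\in Q,\,W(\xi')\in Q)/p_0^2$ over independent uniform $\xi,\xi'$. Put $\rho=\langle\xi,\xi'\rangle/r$. By Hoeffding's inequality, the terms with $|\rho|>1/2$ contribute at most $2\exp(-r/8)/p_0\le2\exp(-r/16)$.

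For $|\rho|\le1/2$, the joint density at $(y,y')$ divided by the product of the marginal densities is
$$(1-\rho^2)^{-m/2}\exp\Big(\frac{2\rho\langle y,y'\rangle-\rho^2(\|y\|^2+\|y'\|^2)}{2(1-\rho^2)}\Big).$$
The law of $\rho$ is symmetric. On $Q\times Q$, the average of this expression over $\rho$ and $-\rho$ is at most
$$(1-\rho^2)^{-m/2}\cosh\frac{\rho A}{1-\rho^2}\le\exp(B\rho^2).$$
With an independent standard normal $g$,
$$\mathbb E\exp(B\rho^2)=\mathbb E\exp(\sqrt{2B}\,g\rho)\le\mathbb E\exp(Bg^2/r)=(1-2B/r)^{-1/2}\le1+2B/r .$$
Chebyshev's inequality gives $\Pr(Z=0)\le2B/r+2\exp(-r/16)$, which proves the claim. ∎

**Lemma A.2.** *Let $m,r,\varepsilon$ be as above and let $w\in\mathbb R^m$. Arrange $2r$ independent $N(0,I_m)$ vectors in pairs. Except with probability $O((m+\|w\|^2/r)^2/r)$, one can select a vector from each pair so that the selected vectors sum to within $\varepsilon$ of $w$.*

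*Proof.* For the pairs $(x_i,x_i')$, put $\mu=\sum_i(x_i+x_i')/2$ and $G_i=(x_i-x_i')/\sqrt2$. The $G_i$ are standard Gaussian and independent of $\mu$. The possible sums are $\mu+\sum_i\xi_iG_i/\sqrt2$. Apply Lemma A.1 with $\tau=\sqrt2(w-\mu)$, and average over $\mu$ using $\mathbb E\|\tau\|^4=O(\|w\|^4+r^2m^2)$. ∎

### A.2 Parameters

Set
$$p=\lfloor(k-2)/3\rfloor,\qquad s=\lfloor d^{1/50}\rfloor,\qquad \Lambda=\lceil p\ln^3d\rceil ,$$
and let $J$ be the largest integer with $16p\Lambda^J\le s$. Then $k/7\le p\le s^{1/4}$ and $\Lambda\le s^{1/3}$. Hence $\Lambda^J>s/(16p\Lambda)\ge s^{1/3}$, and
$$\frac{\ln s}{3\ln\Lambda}\le J\le\ln s. \tag{3}$$
For $1\le j\le pJ$, put
$$\lambda_j=(2s)^{j-1-pJ}/n,\qquad \varepsilon=\lambda_1/d^3 .$$
Thus $s\lambda_j\le1/n$ and $\ln(1/\varepsilon)=O(p\ln^2d)$. Finally, set
$$r=\lceil d^{3/4}\rceil,\quad \zeta=n^{-1/2},\quad R=d^3\sqrt n,\quad M=\lfloor n/(8k)\rfloor,\quad M_H=d^5 .$$

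There are $p$ *registers*, each with a left, a middle and a right *storage cluster*. For $k=5$ there is one register. There are also the clusters $H$ and $K$. The remaining $k-2-3p\le2$ clusters are singletons and never change.

Between increments, each storage cluster will have $M$ points and $H$ will have $M_H$ points. The cluster $K$ will hold the remaining $M_K\ge n/2$ points.

We reveal the data in stages and call an unrevealed point *fresh*. The failure probabilities of all stages sum to $o(1)$, and at each stage we assume that the earlier ones succeeded.

### A.3 The counter

Each register has $J$ digits, of levels $\ell=1,\dots,J$. Number all digits $j=1,\dots,pJ$, register by register, and by increasing level within a register.

A digit of level $\ell$ has a left and a right side. Each side consists of $\Lambda^\ell$ *shared pairs* $(x_i,x_i')$ and $\Lambda^\ell$ *marker pairs* $(z_t,z_t')$ of fresh points. These are the *counter points*. There are at most $16p\Lambda^J\le s$ of them, and we assume that they satisfy (G). Let $E$ be their span and $P$ the orthogonal projection onto $E$.

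The two *homes* of a counter point are the middle cluster of its register and the cluster of its own side. A *placement* puts each counter point in one of its homes or in $H$.

Define reference weights $\theta_c(x)$ as follows. A shared point has weight $1/2$ at each home. A marker $z_t$ has weight $1$ at the middle cluster, and $z_t'$ has weight $1$ at its side cluster. All other weights are zero. For a placement, put $\chi_c(x)=\mathbf 1\{x\in C_c\}-\theta_c(x)$ and
$$\Psi_{\rm st}=\sum_{c\text{ storage}}\frac{\|v_c+\sum_x\chi_c(x)x\|^2}{M+\sum_x\chi_c(x)} . \tag{4}$$
The vectors $v_c$ are specified below and realized by ballast in Section A.6. Let $\Psi^{(j)}$ be expression (4) with both inner sums restricted to the points of digits $1,\dots,j$.

To give a digit the value $t\in\{1,\dots,\Lambda^\ell\}$, do the following on each side. Exchange the two points of marker pair $t$, and leave the other markers at their reference clusters. Split each shared pair between its homes according to a sign $\xi_i$. The contribution to $\sum_x\chi_c(x)x$ at the side cluster is
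$$u=z_t-z_t'+\tfrac12\sum_i\xi_i(x_i-x_i').$$
Call the vectors of the two sides $u^{\rm L}$ and $u^{\rm R}$. The contributions $u_c(j,t)$ to the left, middle and right clusters are $u^{\rm L}$, $-u^{\rm L}-u^{\rm R}$ and $u^{\rm R}$. Each is a combination of points that have $c$ as a home, with coefficients in $[-1,1]$ summing to zero.

Call $t$ *valid* if the signs on both sides can be chosen so that each $u\in\{u^{\rm L},u^{\rm R}\}$ has the following property. For every point $x$ of lower level in the same register,

- $|\langle x,u\rangle|\le2\sqrt d\,\varepsilon$ if $x$ and $u$ belong to the same side;
- $|\langle x,u\rangle+t\lambda_j/2|\le2\sqrt d\,\varepsilon$ if they belong to opposite sides.

Fix such signs for each valid value. Put $\kappa_c(j,t)=t\lambda_j/2$ for the middle cluster and $\kappa_c(j,t)=0$ for the side clusters. Whenever $c$ is a home of a lower-level point $x$, we then have
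$$|\langle x,u_c(j,t)\rangle-\kappa_c(j,t)|\le4\sqrt d\,\varepsilon. \tag{5}$$

**Lemma A.3.** *With probability $1-o(1)$, at least half of the values of every digit are valid.*

*Proof.* At level 1 there is no condition. At level $\ell\ge2$, condition on the $m\le16\Lambda^{\ell-1}$ lower-level points of the register, assumed to satisfy (G). Let $P'$ be the projection onto their span. Fix $t$ and a side. By (G), this span contains a vector $w$ with $\|w\|\le1$ that has exactly the desired inner products. It suffices to achieve $\|P'u-w\|\le\varepsilon$.

Apply Lemma A.1 to the $\Lambda^\ell$ vectors $P'(x_i-x_i')/\sqrt2$, with the independent target $\tau=\sqrt2\,(w-P'(z_t-z_t'))$. Its hypothesis holds because $\Lambda^\ell/m\ge\Lambda/16$, whereas the logarithm is $O(p\ln^2d)$. Since $\mathbb E\|\tau\|^4=O(m^2)$, the failure probability is $O(1/\Lambda)$.

By Markov's inequality, more than half of the values of this digit are invalid with probability $O(1/\Lambda)$. Summing over the digits gives $O(pJ/\Lambda)=o(1)$. ∎

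Next choose $Pv_c$ so that, for every digit $j$ in the register of $c$ and every valid $t$,
$$2\langle v_c,u_c(j,t)\rangle+\|u_c(j,t)\|^2=2M\kappa_c(j,t). \tag{6}$$
Each $u_c(j,t)$ contains, with coefficient $\pm1$, a marker that occurs in no other such vector. Prescribe the inner product of $v_c$ with one such marker to satisfy (6), and prescribe zero at all remaining counter points. The prescribed numbers have absolute value at most $3s^2d$. By (G), $\|Pv_c\|\le6s^{5/2}\sqrt d$.

Single out one storage cluster $c_*$. For $c\ne c_*$, let $v_c=Pv_c$. The vector $v_{c_*}$ will be completed in Section A.6 to have norm $R$. Expression (4) depends only on $Pv_c$ and $\|v_c\|$, so it is already determined.

**Lemma A.4.** *Let $0\le j\le pJ$. In every placement in which each digit $i>j$ has a valid value $t_i$,*
$$\Big|\Psi_{\rm st}-\Psi^{(j)}-\sum_{i>j}t_i\lambda_i\Big|\le d\varepsilon .$$
*Moreover, any two values of $\Psi^{(j)}$ differ by at most $d^7/n$.*

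*Proof.* Fix a storage cluster $c$. Let $F=\sum_x\chi_c(x)x$ and $\nu=\sum_x\chi_c(x)$, with both sums over the points of digits at most $j$. Write $u_i=u_c(i,t_i)$ for the digits $i>j$ of its register. Its denominator in (4) is $M+\nu$, and its numerator is
$$\|v_c+F\|^2+\sum_i\big(2\langle v_c,u_i\rangle+\|u_i\|^2\big)+2\sum_i\langle F,u_i\rangle+2\sum_{i<i'}\langle u_i,u_{i'}\rangle .$$
By (5), $\langle F,u_i\rangle$ is close to $\nu\kappa_c(i,t_i)$. Also by (5), $\langle u_i,u_{i'}\rangle$ is close to zero, because the coefficients of $u_i$ sum to zero. These estimates use (5) at most $s^2$ times. Together with (6), they show that the numerator is within $8s^2\sqrt d\,\varepsilon$ of
$$\|v_c+F\|^2+2(M+\nu)\sum_i\kappa_c(i,t_i).$$
Dividing by $M+\nu$ and summing over $c$ proves the first claim.

For the second, $\|F\|\le2s\sqrt d$, $|\nu|\le s$ and $M\ge n/(9k)$ give
$$\Big|\frac{\|v_c+F\|^2}{M+\nu}-\frac{\|v_c\|^2}{M}\Big|\le\frac{4\|Pv_c\|\|F\|+2\|F\|^2}{M}+\frac{2sR^2}{M^2}\le\frac{d^7}{2kn}.$$
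Summing over $c$ completes the proof. ∎

### A.4 The carries

The counter runs through all tuples of valid values in increasing order, with digit 1 changing fastest. Each increment performs a *carry* $(j,t)$. Digit $j$ advances to $t$ from the preceding valid value, and all digits $i<j$ return from their largest to their smallest valid value. There are at most $s$ distinct carries. We fix one and suppress it in the notation.

Let $q$ be the number of counter points that must change cluster, so that $2\le q\le s$. Order them with the left marker $z_t$ of digit $j$ first. We call this point the *leader*. Distinct carries have distinct leaders.

Move these points into $H$ one at a time, and then move them one at a time to their new homes. This gives stages $e=0,\dots,2q$. At stage $e$, let $m_e$ be the number of counter points in $H$ and let $a_e$ be their sum. Then $m_e\ge1$ for $0<e<2q$.

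Let $\psi_e$ be the value of $\Psi^{(j)}$ at stage $e$ minus its value at stage 0. It does not depend on the digits above $j$, and $|\psi_e|\le d^7/n$. Apply Lemma A.4 to the first and last stages, once with $j$ and once with $0$. This gives
$$\psi_{2q}\ge\lambda_j-s\sum_{i<j}\lambda_i-4d\varepsilon\ge\lambda_1/4 .$$

The carry has its own helpers $y_1,\dots,y_I$, where $I=(2q-2)r$. They start in $K$. During each stage $e=1,\dots,2q-2$, the next block of $r$ helpers enters $H$, one at a time. At stage $2q$ all helpers return to $K$, in reverse order.

Write $(e,i)$ for the configuration at stage $e$ with $y_1,\dots,y_i$ in $H$, and put $Y_i=y_1+\dots+y_i$. The carry has $T=2q+2I\le d$ moves. For $e<2q$, configuration $(e,i)$ is reached after $e+i$ moves. Configuration $(2q,i)$ is reached after $T-i$ moves. We aim to make every move gain approximately
$$\delta=\psi_{2q}/T\ge d^2\varepsilon/4. \tag{7}$$

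For $0<e<2q$, $0\le i\le I$ and $w\in E$, define
$$\gamma_{e,i}=\delta(e+2i)-\psi_e,\qquad \varphi_{e,i}(w)=\frac{2\langle w,a_e\rangle+\|a_e\|^2-(M_H+i+m_e)\gamma_{e,i}}{m_e}. \tag{8}$$
Each $\varphi_{e,i}$ is $4\sqrt d$-Lipschitz. Since $|\gamma_{e,i}|\le2d^7/n$ and $n\ge d^{25}$,
$$(M_H+i+m_e)|\gamma_{e,i}|\le4d^{12}/n\le\zeta. \tag{9}$$

Choose $w_0,\dots,w_{2q-2}\in E$ with
$$\varphi_{1,0}(w_0)=1,\qquad \varphi_{e,er}(w_e)=\varphi_{e+1,er}(w_e)=1\quad(1\le e\le2q-2). \tag{10}$$
The first condition prescribes only the inner product with the leader. We can therefore use *the same $w_0$ for all carries*.

The other conditions prescribe $\langle w_e,a_e\rangle$ and $\langle w_e,a_{e+1}\rangle$, each of absolute value at most $3s^2d$. The two underlying sets are nonempty and differ by one point. Assign the number for the smaller set to one of its points, the difference to the extra point, and zero to all other counter points. By (G), all these vectors, including $w_0$, can be taken of norm at most $18s^2\sqrt d$. Equations (8)–(10) also give
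$$|\langle w_e-w_{e-1},a_e\rangle|\le\zeta. \tag{11}$$

### A.5 The helpers

**Lemma A.5.** *With probability $1-o(1)$, the helpers of all carries can be selected from at most $d\sqrt n$ fresh points so that the following hold.*

1. *Each helper $y$ of block $e$ satisfies $\|y\|\le2\sqrt d$ and $|\langle y,a_e\rangle|\le4m_ed\zeta$.*
2. *$\|w_0+PY_{er}-w_e\|\le2s\varepsilon$ for $0\le e\le2q-2$.*
3. *Let $\mathcal F$ be the span of all counter points and helpers. For every $w\in E$ and all numbers $\beta_y$, there is a unique $v\in\mathcal F$ with $Pv=w$ and $\langle v,y\rangle=\beta_y$ for every helper $y$. It satisfies $\|v\|\le3\sqrt d\,\|w\|+\max_y|\beta_y|$.*

*Proof.* There are at most $2s^2$ blocks. For block $e$, put $\hat a=a_e/\|a_e\|$ and take $\lceil4r/\zeta\rceil$ fresh points. Using auxiliary randomness, accept each point $y$ with probability
$$\exp\big(-(\zeta^{-2}-1)\langle y,\hat a\rangle^2/2\big).$$
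The overall acceptance probability is $\zeta$. By Chernoff's bound, at least $2r$ points are accepted except with probability $\exp(-r/2)$. Keep the first $2r$.

Conditionally on which points are accepted, the kept points are independent and have the form $DG$, where $G$ is standard Gaussian and $D=I_d-(1-\zeta)\hat a\hat a^{\mathsf T}$. With probability $1-o(1)$, all these vectors $G$, over all blocks, have norm at most $2\sqrt d$. Since $\|a_e\|\le2m_e\sqrt d$, this gives part 1.

Apply Lemma A.2 in $E$ to the vectors $PG$, with target $D^{-1}(w_e-w_{e-1})$. By (11) and $\|a_e\|\ge1$, the target has norm $O(s^2\sqrt d)$. The failure probability is $O(s^8d^{-1/4})$ per block, hence $O(s^{10}d^{-1/4})=o(1)$ in total. The map $D$ is a contraction and commutes with $P$. The projected sum of the $r$ selected points is therefore within $\varepsilon$ of $w_e-w_{e-1}$. Summing over the blocks of a carry gives part 2.

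Acceptance and selection depend only on projections onto $E$ and on the auxiliary randomness. The components of the helpers in $E^\perp$ thus remain independent standard Gaussians. There are at most $2s^2r\le d/10$ of them. Apply (G) in $E^\perp$ with prescribed inner products $\beta_y-\langle w,y\rangle$, and add $w$ to the resulting vector. This gives part 3. ∎

For each carry, define
$$h_0=1,\qquad h_i=\varphi_{\lceil i/r\rceil,\,i}(w_0+PY_i)\quad(1\le i\le I).$$
With $e=\lceil i/r\rceil$, compare $h_i$ with $\varphi_{e,(e-1)r}(w_{e-1})=1$. Parts 1 and 2 of the lemma, together with (9), give
$$|h_i-1|\le8s\sqrt d\,\varepsilon+8rd\zeta+2\zeta\le d^2\zeta. \tag{12}$$

**Lemma A.6.** *There is a vector $v_H$ with $Pv_H=w_0$ such that, for every carry and every $0\le i\le I$,*
$$\|v_H+Y_i\|^2=(M_H+i)h_i. \tag{13}$$

*Proof.* Taking differences in $i$, Eq. (13) is equivalent to $\|v_H\|^2=M_H$ together with
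$$2\langle v_H,y_i\rangle=(M_H+i)h_i-(M_H+i-1)h_{i-1}-2\langle Y_{i-1},y_i\rangle-\|y_i\|^2 .$$
There is one such equation per helper, and by (12) its right side is $O(d^2)$. Lemma A.5(3) gives a solution in $\mathcal F$ with projection $w_0$ and norm $O(d^2)<\sqrt{M_H}$. Add a vector orthogonal to $\mathcal F$ to reach norm $\sqrt{M_H}$. ∎

### A.6 The ballast

For each storage cluster $c\ne c_*$, take $M-\sum_x\theta_c(x)$ fresh pairs. This number is an integer. Apply Lemma A.2 in $\mathbb R^d$ with target $v_c-\sum_x\theta_c(x)x$, which has norm at most $d$. The selected points form the ballast of $c$.

In the same way, select $M_H$ points whose sum is within $\varepsilon$ of $v_H$ as the ballast of $H$. The total failure probability is $O(kd^2/M+d^2/M_H)=o(1)$.

Set aside the singleton clusters and $M-\sum_x\theta_{c_*}(x)$ fresh pairs for $c_*$. All pools together use at most $s+d\sqrt n+n/4+2d^5+2<n$ points. Every point that is not a counter point, a singleton or selected ballast starts in $K$. This includes all helpers.

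For a storage cluster, let $\hat v_c$ be its ballast sum plus $\sum_x\theta_c(x)x$. Let $\hat v_H$ be the ballast sum of $H$, and let $\hat v_K$ be the initial sum of $K$.

Reveal all the data except the differences within the pairs reserved for $c_*$. The vector $\Sigma=\hat v_{c_*}+\hat v_K$ is now known, whichever points are selected from these pairs. It equals the sum of all the data minus the singletons and the other vectors $\hat v_c$. By Markov's inequality, $\|\Sigma\|\le d\sqrt n$ with probability $1-o(1)$. The same bound holds for the sum $\mu$ of the midpoints of the reserved pairs.

**Lemma A.7.** *There are vectors $v_{c_*},v_K$ and a number $\omega$ such that $v_{c_*}+v_K=\Sigma$, the vector $v_{c_*}$ has norm $R$ and the projection fixed in Section A.3, and*
$$\|v_K-Y_i\|^2=(M_K-i)\,g_i,\qquad g_i=\omega+1-h_i-\delta i, \tag{14}$$
*for every carry and every $0\le i\le I$.*

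*Proof.* Let $\omega\in[0,4R^2/M_K]$, so that $\omega\le8d^6$. Equation (14) is equivalent to $\|v_K\|^2=M_K\omega$ together with
$$2\langle v_K,y_i\rangle=(M_K-i+1)g_{i-1}-(M_K-i)g_i+2\langle Y_{i-1},y_i\rangle+\|y_i\|^2 .$$
By (12) and $\delta i\le\psi_{2q}\le\zeta$, the right side is $O(d^2\sqrt n)$. Lemma A.5(3) gives a solution $v(\omega)\in\mathcal F$ of these linear equations with $Pv(\omega)=P\Sigma-Pv_{c_*}$. It depends affinely on $\omega$ and has norm $O(d^2\sqrt n)=o(R)$.

Fix a unit vector $b$ orthogonal to $\mathcal F$ and to $\Sigma$. Put
$$v_K(\omega)=v(\omega)+\sqrt{R^2-\|\Sigma-v(\omega)\|^2}\;b .$$
Then $\Sigma-v_K(\omega)$ has norm $R$ and the required projection, and $\|v_K(\omega)\|\le2R$. The continuous function $\omega\mapsto\|v_K(\omega)\|^2/M_K$ maps $[0,4R^2/M_K]$ into itself. Its least fixed point gives the result. ∎

Finally, apply Lemma A.1 to the unrevealed differences, divided by $\sqrt2$, with target
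$$\tau=\sqrt2\Big(v_{c_*}-\sum_x\theta_{c_*}(x)x-\mu\Big).$$
Since $\|\tau\|\le3R$, the failure probability is $O(k^3d^{12}/n)=o(1)$. We obtain $\|\hat v_{c_*}-v_{c_*}\|\le\varepsilon$, and hence also $\|\hat v_K-v_K\|\le\varepsilon$. Thus
$$\|\hat v_c-v_c\|\le\varepsilon\quad\text{for all storage clusters and for }H,K. \tag{15}$$

### A.7 Every move is improving

For a configuration $(e,i)$ of a carry, define
$$V(e,i)=\psi_e+\frac{\|v_H+Y_i+a_e\|^2}{M_H+i+m_e}+\frac{\|v_K-Y_i\|^2}{M_K-i}.$$
By (13) and (14),
$$V(0,0)=1+\omega,\qquad V(2q,i)=1+\omega+\delta(T-i).$$
For $0<e<2q$, expand the middle term and use (8), (13) and (14). This gives
$$V(e,i)=1+\omega+\delta(e+i)+\frac{m_e}{M_H+i+m_e}\big(\varphi_{e,i}(w_0+PY_i)-h_i\big). \tag{16}$$

The last term vanishes at $(1,0)$ by (10). By the definition of $h_i$, it also vanishes immediately after a helper enters $H$. The remaining configurations are $(e+1,er)$ with $1\le e\le2q-2$. There, the difference in parentheses is
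$$(\varphi_{e+1,er}-\varphi_{e,er})(w_0+PY_{er}).$$
The two functions agree at $w_e$. By Lemma A.5(2), the difference has absolute value at most $16s\sqrt d\,\varepsilon\le d\varepsilon$. Hence, after $l$ moves of the carry, $V$ is within $d\varepsilon$ of $1+\omega+\delta l$.

It remains to compare $V$ with the true objective (2). Apart from the singletons, the true cluster sums are those in (4) and in $V$, with $\hat v_c$ in place of $v_c$. Each of these sums $S$ satisfies $2\|S\|+1\le|C_c|$. Indeed, $\|S\|=O(\sqrt{M_H})$ for $H$, while the other clusters have $\|S\|=O(R)$ and size $\Omega(n/k)$. By (15), the replacement changes $\Psi$ by at most $k\varepsilon\le d\varepsilon$.

Now apply Lemma A.4. After $l$ moves of any execution of the carry,
$$|\Psi-\Psi_0-\delta l|\le3d\varepsilon ,$$
where $\Psi_0$ depends on the carry and on the values of the higher digits, but not on $l$. By (7), every move increases $\Psi$ by at least $d^2\varepsilon/4-6d\varepsilon\ge\varepsilon$. At the end of the carry, all helpers are back in $K$ and the counter is in its next state.

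Start with every digit at its smallest valid value. By Lemma A.3, the counter has
$$N\ge\prod_{\ell=1}^J(\Lambda^\ell/2)^p\ge\Lambda^{pJ^2/4}$$
states. Each of its $N-1$ increments contains at least two moves, so $L_k(\mathcal X)\ge N$. Using (3), $p\ge k/7$ and $\ln\Lambda\le3\ln(k\ln d)$, we conclude that
$$\ln L_k(\mathcal X)\ge\frac{p\ln^2s}{36\ln\Lambda}=\Omega\Big(\frac{k\ln^2d}{\ln(k\ln d)}\Big).\qquad∎$$
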